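\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\algrule}{\par\noindent\rule{\linewidth}{0.8pt}\par}

\begin{document}

\title{Exact Inference in Polynomial Time for Non-Explosive\\
Switching State-Space Models of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood of $T$ observations from a switching state-space model (SSSM)
is a sum over exponentially many regime paths. The discrete particle Markov
chain Monte Carlo methods of Whiteley, Andrieu and Doucet (2010) imitate two
ideal samplers which require this sum or exact posterior draws of the path.
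We show that the ideal samplers can themselves be implemented. Fix a linear
Gaussian SSSM with Markov regimes and non-degenerate observations; the state
noise may be singular. If the state matrices have joint spectral radius at
most one, then the likelihood of any record can be computed to relative error
$\varepsilon$ in time polynomial in $T$, the magnitude of the record and
$\log(1/\varepsilon)$. An exact posterior path can be drawn with an expected
number of real arithmetic operations polynomial in $T$ and that magnitude.
The threshold is sharp: above one, approximating the likelihood is NP-hard
for a scalar model with exogenous inputs. If the model is stable, or
uniformly controllable and reconstructible, then for bounded records exact
sampling needs only $\OO(\log^dT)$ particles and almost linear time, where $d$
is the state dimension. For a class of unit-root and change-point models,
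with data drawn from the model, polylogarithmically many particles give an
unbiased likelihood estimate whose mean relative error is any prescribed
negative power of $T$. The algorithm throughout is the discrete particle
filter with an unbiased resampling step that preserves moments of the
continuous state. The exponents in our bounds grow with $d$.
\end{abstract}

\section{Introduction}

A switching state-space model (SSSM) is a linear Gaussian system whose
coefficients are selected, at each time, by a hidden regime with finitely many
values. Such models describe manoeuvring targets, business cycles, outliers
and change-points (Blom and Bar-Shalom, 1988; Kim, 1994; Fearnhead and
Clifford, 2003). Given the regime path, the Kalman filter does all the
necessary computation. The obstacle is that the number of paths is exponential
in the record length $T$, and different paths lead to different Kalman filters.

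Bayesian computation for SSSM has been organised around this obstacle. Carter
and Kohn (1996) and Gerlach et al.\ (2000) update one regime at a time.
Whiteley et al.\ (2010) start from the two algorithms one would prefer to run:
a Gibbs sampler which redraws the whole path, and a marginal
Metropolis--Hastings (MMH) sampler which uses the exact likelihood. Regarding
both as infeasible, they construct particle versions, in the sense of Andrieu
et al.\ (2010), from the discrete particle filter (DPF) of Fearnhead and
Clifford (2003).

The theory of particle methods has since become much more precise. For a
standard filter, the particle MMH (PMMH) sampler calls for a number $N$ of
particles proportional to $T$, so that an iteration has quadratic cost
(B\'erard et al., 2014). Quasi-Monte Carlo and correlated estimates reduce
this requirement (Gerber and Chopin, 2015; Deligiannidis et al., 2018), but
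their guarantees do not bring $N$ below a power of $T$. Conditional particle
filters with backward sampling mix at cost $\OO(T\log T)$ for strongly mixing
Markov models (Karjalainen et al., 2023). That hypothesis excludes unit roots
and singular state noise, and the method does not evaluate the likelihood. On
the negative side, Lerner and Parr (2001) prove that even approximate
inference is NP-hard for a class of networks which includes switching Kalman
filters.

In this article we show that, once the model is fixed and the magnitude of the
data is accounted for, intractability requires explosive dynamics. We assume
Markov regimes and non-degenerate observations, and write $\rho$ for the joint
spectral radius of the state matrices and $d$ for their dimension.
\begin{itemize}
\item If $\rho\le1$, the likelihood can be computed to any precision, and the
posterior sampled exactly, at a cost polynomial in the length and magnitude of
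the record and the number of digits required. No mixing or controllability is
needed, and the data need not come from the model (Theorems~\ref{thm:sure}
and~\ref{thm:exact}). This covers all three examples of Whiteley et al.\ (2010).
\item If $\rho<1$, or if the model is uniformly controllable and
reconstructible, an exact draw has expected cost $\OO(T\log^{3d}T)$ for
bounded records.
\item If $\rho\le1$, all transitions are possible, one finite regime sequence
excites the whole state, and the state can be roughly tracked from the data,
then polylogarithmically many particles estimate the likelihood of
model-generated data with vanishing relative error (Theorem~\ref{thm:typical}).
\item These regimes are distinct (Theorem~\ref{thm:limits}). For $\rho<1$ the
exponent $d$ in the number of particles is optimal at accuracy $1/T$. For
$\rho=1$ a power of $T$ can be necessary. For $\rho>1$ the problem can be
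NP-hard.
\end{itemize}
To our knowledge, no polynomial bound for exact inference, and no
polylogarithmic bound on the number of particles, was known for these classes.

Only the resampling step of the DPF has to be changed, and its replacement
combines known devices, credited in Section~\ref{sec:review}. The new element
is the error analysis. We approximate the likelihood of each future regime
path separately, by a polynomial in the present state and with small
\emph{relative} error. Relative errors survive summation over the futures and
add up over time, so the filter is never required to forget its past.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:review}
reviews existing techniques. Section~\ref{sec:new} presents the algorithms and
the main results. These are applied to three examples in
Section~\ref{sec:applications}, and Section~\ref{sec:discussion} discusses
what remains open. The proofs are in the appendices.

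\section{Switching state-space models}\label{sec:model}

\subsection{Model}

Let $\{X_n\}_{n\ge1}$ be a Markov chain on a finite set $\X$, with initial law
$\nu$ and transition probabilities $f(\cdot|\cdot)$. Let
$Z_0\sim\N(m_0,\Sigma_0)$ in $\mathbb{R}^d$ and
\begin{align}
Z_n&=A(X_n)Z_{n-1}+B(X_n)V_n+F(X_n)u_n,\label{eq:state}\\
Y_n&=C(X_n)Z_n+D(X_n)W_n+G(X_n)u_n.\label{eq:obs}
\end{align}
Here the $u_n$ are known inputs, and the $V_n,W_n$ are standard normal
vectors, independent of each other, of $Z_0$ and of the chain. All
coefficients may depend on a parameter $\theta$, which we display only when
needed. The model is fixed while the record $(y_{1:T},u_{1:T})$, $T\ge2$,
varies. We write $L$ for a finite constant which depends only on the model and
may change between occurrences; the constants in $\OO(\cdot)$ are of the same
kind. Norms are Euclidean for vectors and spectral for matrices.

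A \emph{word} is a finite sequence of regimes. The joint spectral radius is
\[
\rho=\lim_{n\to\infty}\ \max_{x_{1:n}\in\X^n}\|A(x_n)\cdots A(x_1)\|^{1/n}.
\]
We call the model \emph{stable} if $\rho<1$ and \emph{non-explosive} if
$\rho\le1$. It is known (Bell, 2005) that for a finite set of $d\times d$
matrices, $\rho\le1$ implies
\begin{equation}
\|A(x_n)\cdots A(x_1)\|\le Ln^{d-1}\quad\text{for all }n\ge1\text{ and }x_{1:n}.
\label{eq:growth}
\end{equation}
A word $x_{1:\ell}$ is \emph{controllable} if the covariance of $Z_\ell$ given
$Z_0$ is non-singular along it. It is \emph{reconstructible} if the equations
$z_j=A(x_j)z_{j-1}$ and $C(x_j)z_j=0$, $1\le j\le\ell$, force $z_\ell=0$.

\subsection{Inference aims}

We wish to compute $p=p(y_{1:T})$ and to sample from $p(x_{1:T}|y_{1:T})$.
These are the operations missing from the two ideal samplers. The continuous
states can afterwards be drawn by standard Kalman methods. Unless stated
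otherwise, cost is the number of real arithmetic operations, comparisons,
elementary function evaluations and uniform draws.

A record has \emph{size at most $M$}, where $M\ge1$, if there are points
$c_0,\dots,c_T\in\mathbb{R}^d$ such that for all $1\le n\le T$ and $x\in\X$,
\begin{equation}
\max\{|c_0|,\ |u_n|,\ |c_n-A(x)c_{n-1}|,\ |y_n-C(x)c_n|\}\le M.\label{eq:size}
\end{equation}
Taking $c_n=0$ shows that $M=\max_n\{1,|y_n|,|u_n|\}$ is always allowed. Other
choices accommodate trending data.

\section{Existing inference techniques}\label{sec:review}

\subsection{Exact recursion and pruning}

Along a path $x_{1:n}$, the Kalman filter gives the law $\N(m_n,\Sigma_n)$ of
$Z_n$ given $(x_{1:n},y_{1:n})$ and the predictive density
$g(y_n|y_{1:n-1},x_{1:n})$. Consider the recursion
\begin{equation}
w_1(x_1)=\nu(x_1)g(y_1|x_1),\qquad
w_n(x_{1:n})=w'_{n-1}(x_{1:n-1})f(x_n|x_{n-1})g(y_n|y_{1:n-1},x_{1:n}),
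\label{eq:update}
\end{equation}
and put $\ph=\sum_{x_{1:T}}w_T(x_{1:T})$. If $w'_n=w_n$ for all $n$, then
$\ph=p$, at exponential cost.

A \emph{pruning filter with $N$ particles} instead replaces $w_n$, for each
$n<T$, by non-negative weights $w'_n$, not all zero, carried by at most $N$
paths from the support of $w_n$. The choice may use $y_{1:n}$, the inputs,
earlier choices and independent randomness. The filter is \emph{unbiased} if
the conditional mean of $w'_n$ is $w_n$. Its \emph{output path} is drawn with
probabilities $w_T/\ph$.

\subsection{The discrete particle filter}

The DPF is an unbiased pruning filter. When more than $N$ paths are present,
it finds $\tau$ with $\sum\min(1,w_n/\tau)=N$ and retains exactly $N$ paths.
Each path has inclusion probability $\min(1,w_n/\tau)$ and, if retained,
receives the weight $\max(w_n,\tau)$. This minimises the sum of the variances
of the individual weights (Fearnhead and Clifford, 2003). The likelihood,
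however, depends on the weights only through a few smooth averages, and the
rule does not preserve them.

\begin{proposition}\label{prop:dpf}
Let $\X=\{-1,1\}$, $\nu$ be uniform, $f(x|x)=2/3$ and $Y_n=X_n/10+W_n$. Run
the DPF on data from this model, with any joint law for the survivors that has
the above inclusion probabilities. If $T\to\infty$ and $N=o(\sqrt T)$, then
$\ph/p\to0$ in probability.
\end{proposition}

So no ordering or stratification lets the DPF work in general with
polylogarithmically many particles.

\subsection{Moment matching}

The filters of Blom and Bar-Shalom (1988) and Kim (1994) preserve two moments
of $Z_n$ in each regime, at the price of a bias. Carath\'eodory's theorem
allows any number of moments to be preserved by a reweighted subset of the
particles. This is the \emph{recombination} of Litterer and Lyons (2012),
applied to the deterministic filtering of diffusions by Lee and Lyons (2013).
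It is also how Ghosal and van der Vaart (2001) approximate a normal mixture by
one with logarithmically many components. The cube method of Deville and
Till\'e (2004) respects linear constraints while remaining unbiased, by
running a martingale in their null space. The resampling step below is
recombination carried out by such a martingale.

\section{Moment-preserving discrete particle methods for switching state-space models}
\label{sec:new}

\subsection{The moment-preserving filter}

Suppose that particles $i\in S$ have weights $w^i>0$ and feature vectors
$\phi^i$, each with first coordinate $1$.

\algrule
\begin{center}\textbf{Unbiased recombination}\end{center}
While the vectors $\{\phi^i:i\in S\}$ are linearly dependent:
\begin{itemize}
\item Choose $v\in\mathbb{R}^S\setminus\{0\}$ with $\sum_iv^i\phi^i=0$.
\item Set $a=\min_{v^i<0}w^i/|v^i|$ and $b=\min_{v^i>0}w^i/v^i$.
\item Replace $w$ by $w+av$ with probability $b/(a+b)$, and by $w-bv$ otherwise.
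\item Remove from $S$ the particles of weight zero.
\end{itemize}
\algrule

Since $\sum_iv^i=0$, both signs occur in $v$. Each move has mean zero, keeps
the weights non-negative, preserves $\sum_iw^i\phi^i$ and removes at least one
particle. At the end there are no more particles than features.

The filter has a degree $k\ge0$ and a radius $R\in[1,\infty]$. When $R$ is
finite it also uses centres $c_n=c_n(y_{1:n})$. A path $x_{1:n}$ is
\emph{near} if $|m_n-c_n|\le R$ and $\|\Sigma_n\|\le R$. When $R=\infty$ all
paths are near, and $k$ is the only tuning parameter.

\algrule
\begin{center}\textbf{Moment-preserving DPF}\end{center}
At times $n=1,\dots,T$:
\begin{itemize}
\item Extend each surviving path by each regime, update $(m_n,\Sigma_n)$, and
compute $w_n$ from Eq.~(\ref{eq:update}). Drop paths of weight zero. If $n=T$,
return $\ph$ and an output path.
\item For each $x\in\X$, apply unbiased recombination to the near paths with
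$x_n=x$. The features are the moments $\int z^\alpha\,\N(dz;m_n,\Sigma_n)$ of
total degree $|\alpha|\le k$.
\item Apply unbiased recombination to all the other paths, with the single
feature $1$. Call the resulting weights $w'_n$.
\end{itemize}
\algrule

This is an unbiased pruning filter with $N=|\X|\binom{k+d}{d}+1$ particles. In
the model of Proposition~\ref{prop:dpf} it is already exact with $k=0$ and
$R=\infty$.

The moments of one Gaussian cost $\OO(N)$ by the usual integration-by-parts
recursion. A basis of the null space costs $\OO(N^3)$ and can be updated in
$\OO(N^2)$ after each removal. For $k\ge1$, a run therefore costs
$\OO(TN^3)=\OO(Tk^{3d})$, apart from computing any centres.

\subsection{Exact samplers}

We shall see that $k$ can be chosen so that, \emph{on every run},
\begin{equation}
e^{-\varepsilon}\le\ph/p\le e^{\varepsilon}.\label{eq:sure}
\end{equation}
Call such a run $\varepsilon$-accurate. Two classical devices then remove the
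remaining error. The first is rejection with a bounded unbiased weight, used
with other particle methods by Deligiannidis et al.\ (2020) and Golowich et
al.\ (2026). The second is refinement until a comparison is decided (Devroye,
1986).

\algrule
\begin{center}\textbf{Exact path sampler}\end{center}
\begin{itemize}
\item Make a $\frac14$-accurate run and call its estimate $\ph_0$.
\item Make independent $\frac14$-accurate runs, accepting each with
probability $\ph/(e^{1/2}\ph_0)$. Return the output path of the first accepted
run.
\end{itemize}
\algrule
\begin{center}\textbf{Exact MMH update}\end{center}
\begin{itemize}
\item Draw $\theta^*\sim q(\cdot|\theta)$ and $U$ uniform on $[0,1]$.
\item For $j=1,2,\dots$, make $2^{-j}$-accurate runs at $\theta$ and
$\theta^*$, and compute
\[
\widehat r=\frac{\ph_{\theta^*}\,p(\theta^*)\,q(\theta|\theta^*)}
{\ph_{\theta}\,p(\theta)\,q(\theta^*|\theta)},
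\]
where $p(\theta)$ is the prior density. Stop as soon as
$|\log(U/\widehat r)|>2^{1-j}$.
\item Move to $\theta^*$ if $U<\widehat r$.
\end{itemize}
\algrule

\subsection{Validity and complexity of the algorithms}

We start with properties which hold for every tuning. The PMMH sampler is that
of Whiteley et al.\ (2010, Section~4.1), with the filter above in place of the
DPF. Proofs are given in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:valid}
For every unbiased pruning filter and every record:
\begin{enumerate}
\item $\E w_n(x_{1:n})=p(x_{1:n},y_{1:n})$, and the PMMH sampler has an
invariant law with marginal $p(\theta,x_{1:T}|y_{1:T})$.
\item The law of the output path is within $\frac12\E|\ph/p-1|$ of
$p(x_{1:T}|y_{1:T})$ in total variation.
\item Let $\eta=\int\E|\ph_\theta/p_\theta-1|\,p(\theta|y_{1:T})\,d\theta$.
Stationary PMMH and ideal MMH chains with the same proposal can be coupled so
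that their parameter values agree for $I$ iterations with probability at least
$1-(3I+1)\eta$.
\end{enumerate}
\end{proposition}

All our upper bounds require the observations to be non-degenerate, in the
following sense.
\begin{itemize}
\item[(\textbf{A1})] There is $\lambda>0$ such that, along every word
$x_{1:n}$, the covariance of $Y_{1:n}$ given $Z_0$ is at least $\lambda I$.
\end{itemize}
This holds whenever each $D(x)D(x)^\top$ is positive definite. It also holds
for the two models with $D=0$ in Section~\ref{sec:applications}. The next
condition is needed only for almost linear cost.
\begin{itemize}
\item[(\textbf{A2})] Either $\rho<1$, or there is $\ell$ such that every word
of length $\ell$ is controllable and reconstructible.
\end{itemize}

\begin{theorem}\label{thm:sure}
Assume (A1). There is a constant $L$ such that, for every $\varepsilon\in(0,1)$
and every record of size at most $M$, the moment-preserving DPF with
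$R=\infty$ satisfies Eq.~(\ref{eq:sure}) on every run in each of the following
cases:
\begin{enumerate}
\item $\rho\le1$ and $k\ge T^L\{M^2+\log(1/\varepsilon)\}$;
\item (A2) holds and $k\ge L\{M^2+\log(T/\varepsilon)\}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:exact}
Assume (A1), and either $\rho\le1$ or (A2). Take any record of size at most
$M$ and use the smallest degrees allowed by Theorem~\ref{thm:sure}.
\begin{enumerate}
\item The exact path sampler returns a draw from $p(x_{1:T}|y_{1:T})$. Its
expected cost is polynomial in $T$ and $M$, and under (A2) it is
$\OO(T(M^2+\log T)^{3d})$.
\item If the assumptions hold at $\theta$ and $\theta^*$, the exact MMH update
almost surely takes the same decision as the ideal update. Its expected cost
obeys the same bounds, with constants depending on $\theta$ and $\theta^*$.
\item If the model and the record are rational, a deterministic Turing machine
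computes $p$ to relative error $\varepsilon$ in time polynomial in the input
length, $M$ and $\log(1/\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:size}
Suppose that (A1) holds, $\rho<1$, the inputs are bounded and the data come
from the model. Then $M^2=\OO(\log T)$ except with probability $1/(4T)$. Since
$\E|\ph/p-1|\le2$ for every record, $N=\OO(\log^dT)$ particles give mean
relative error at most $1/T$.
\end{remark}

Change-point models typically violate (A2), because no noise enters a
persistent state component between changes. They are covered by the next two
conditions.
\begin{itemize}
\item[(\textbf{A3})] $\rho\le1$, all transition probabilities are positive,
and at least one word is controllable.
\item[(\textbf{A4})] There are functions $c_n(y_{1:n})$ and constants
$L_0,\gamma>0$ such that
$\PP(|Z_n-c_n(Y_{1:n})|>t)\le L_0\exp(-t^\gamma)$ for all $n$ and $t>0$.
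\end{itemize}
Condition (A4) asks only for a crude estimate of the state. With bounded
inputs it holds, for instance, when $A$ and $C$ do not switch and $A-KC$ is
stable for some matrix $K$. Indeed, the observer $c_{n+1}=Ac_n+K(y_n-Cc_n)$
then has a Gaussian error with bounded mean and covariance along every path.

\begin{theorem}\label{thm:typical}
Assume (A1), (A3) and (A4). There is a constant $L$, depending also on $L_0$
and $\gamma$, with the following property. For $\varepsilon\in(0,1/2)$, run
the moment-preserving DPF with the centres of (A4),
$R=\{\log(T/\varepsilon)\}^L$ and $k=\lceil R^7\rceil$. If the data come from
the model, then
\[
\E|\ph/p-1|\le\varepsilon,
\]
where the expectation is over the data and the algorithm.
\end{theorem}

\begin{remark}\label{rem:pmmh}
Suppose that one constant $L$ serves for all $\theta$ in the support of the
prior. For data from the prior predictive law, the quantity $\eta$ in
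Proposition~\ref{prop:valid} then has mean at most $\varepsilon$. Thus, for
any fixed $a$, a stationary PMMH chain costing $T(\log T)^{\OO(1)}$ per
iteration agrees with the ideal chain for $T^a$ iterations with probability
tending to one.
\end{remark}

\subsection{Sharpness of the results}

Consider the scalar model with independent uniform regimes in $\{-1,1\}$ and
\begin{equation}
Z_0=0,\qquad Z_n=\rho Z_{n-1}+X_nu_n,\qquad Y_n=Z_n+W_n.\label{eq:scalar}
\end{equation}
It satisfies (A1). For bounded records and fixed accuracy,
Theorem~\ref{thm:sure} requires $\OO(\log T)$ particles when $\rho<1$ and
polynomially many when $\rho=1$.

\begin{theorem}\label{thm:limits}
In parts 1 and 2 the data come from the model, and expectations include them.
\begin{enumerate}
\item For each $d$ there is a model satisfying (A1), with $\rho=1/2$ and
constant inputs, in which every pruning filter with $\E|\ph/p-1|\le1/T$ has
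$N\ge L^{-1}(\log T/\log\log T)^d$ for large $T$.
\item Take $\rho=1$ in Eq.~(\ref{eq:scalar}) and $0<a<1/2$. There are inputs
$|u_n|\le1$, depending on $T$, for which every unbiased pruning filter with
$N\le T^a$ has $\E|\ph/p-1|\to2$.
\item Fix any rational $\rho>1$ in Eq.~(\ref{eq:scalar}). For rational records
of size at most $1$, approximating $p$ within a factor $2$ is NP-hard.
Sampling the posterior within total variation $1/2$ in randomised polynomial
time would imply $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{theorem}

Part 1 matches Remark~\ref{rem:size} up to a factor $(\log\log T)^d$. Part 2
shows that the controllable word cannot be dropped from (A3). Part 3 adapts
the subset-sum reduction of Lerner and Parr (2001). Their instances have
offsets which are exponentially large relative to the noise, and so correspond
to exponentially large $M$. In ours the explosive dynamics supply the
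amplification.

\section{Applications}\label{sec:applications}

We check the assumptions for the three models studied by Whiteley et al.\
(2010). Throughout, variance parameters and transition probabilities are
positive and autoregressions are stable. Each model has $\rho=1$. The
constants are uniform over compact sets of such parameters, so
Remark~\ref{rem:pmmh} applies to priors supported on these sets.

\subsection{Example 1: Autoregression with level shifts}

Here $\X=\{0,1\}$, $Z_n=(\eta_n,\mu_n)$ and
\[
Y_n=\mu_n+\eta_n,\qquad \eta_n=\phi\eta_{n-1}+\sigma V_{n,1},\qquad
\mu_n=\mu_{n-1}+\sigma X_nV_{n,2}.
\]
Given $Z_0$ and the path, $\eta$ and $\mu$ are independent. The matrix that
maps $\eta_{1:n}$ to its innovations has norm at most $1+|\phi|$, so (A1)
holds with $\lambda=\sigma^2/(1+|\phi|)^2$. The one-letter word $1$ is
controllable. With $c_n=(0,y_n)$ we have $Z_n-c_n=(\eta_n,-\eta_n)$, which
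gives (A4). Hence exact sampling has polynomial cost for every record, and
Theorem~\ref{thm:typical} applies.

\subsection{Example 2: Piecewise linear change-point model}

The state is a level and a slope, $Z_n=(\mu_n,\dot\mu_n)$, and
$Y_n=\mu_n+\sigma_YW_n$. In regime $0$ the level advances by
$\Delta\dot\mu_{n-1}$ and the slope is unchanged. In regime $1$ the level
advances in the same way and the slope is redrawn from a centred normal law.
In regime $2$ both are redrawn.

Condition (A1) holds because $\sigma_Y>0$. The state matrices are upper
triangular with diagonal entries in $\{0,1\}$, so $\rho=1$. The word $2$ is
controllable. Condition (A4) holds with $c_n=(y_n,0)$, since along every path
the slope is either its initial value or a single normal draw. The conclusions
of Example 1 follow, despite the dependence between segments.

\subsection{Example 3: Exchange rates with switching volatility}

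Here $\X=\{1,2,3,4\}$, $Z_n=(\mu_n,\eta_n,\eta_{n-1})$ and
\[
Y_n=\mu_n+\eta_n,\qquad\mu_n=\mu_{n-1}+\sigma_\mu V_{n,1},\qquad
\eta_n=a_1\eta_{n-1}+a_2\eta_{n-2}+\sigma_{\eta,X_n}V_{n,2}.
\]
Condition (A1) follows as in Example 1. Every word of length three is
controllable. It is also reconstructible: three noise-free zero outputs give
$\eta_1=\eta_2=\eta_3=-\mu$, hence $(1-a_1-a_2)\mu=0$, and stability forces
$\mu=0$. So (A2) holds.

With $y_0=0$ and $c_n=(y_n,0,0)$, the record has size at most
$M=\max_n\{1,|y_n-y_{n-1}|\}$. For every record, both exact samplers therefore
have expected cost $\OO(T(M^2+\log T)^9)$. Conditions (A3) and (A4) also hold,
with the same centres.

\section{Discussion and extensions}\label{sec:discussion}

For a fixed non-explosive SSSM satisfying (A1), the exponential number of
regime paths does not make inference exponentially expensive. The future
depends on the past only through the current regime and a Gaussian likelihood
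of the current state, and a modest number of moments captures this dependence.

These are complexity results. The exponents are large and grow with $d$. We
have neither studied the conditioning of high moments in floating-point
arithmetic nor run experiments, and we claim no practical gain at moderate $T$.

Three questions remain. For Examples 1 and 2 we obtain exactness at polynomial
cost, and negligible error at almost linear cost, but not exactness at almost
linear cost. The constants in Theorem~\ref{thm:typical} deteriorate as
switches become rare, although those in Theorem~\ref{thm:sure} do not depend
on the transition matrix at all. Finally, integrating out that matrix makes
the regimes non-Markov, a case we have not treated.

\appendix

\section{Bounds on the Kalman statistics}

Fix a path and $1\le n<T$. Eq.~(\ref{eq:state})--(\ref{eq:obs}) give
$Y_{n+1:T}=JZ_n+o+He$, where $e$ is the vector of future noises and $J,o,H$
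depend on the path only through $x_{n+1:T}$. By (A1),
$\Gamma=HH^\top\succeq\lambda I$. For a centre $c_n$ we can therefore write
\begin{equation}
\beta_n(z):=p(y_{n+1:T}|Z_n=z,x_{n+1:T})\propto
\exp\left\{s_n^\top(z-c_n)-\tfrac12(z-c_n)^\top\Xi_n(z-c_n)\right\},
\label{eq:beta}
\end{equation}
where
\begin{equation}
\Xi_n=J^\top\Gamma^{-1}J,\qquad s_n=J^\top\Gamma^{-1}(y_{n+1:T}-o-Jc_n).
\label{eq:backward}
\end{equation}
These are the backward statistics of Gerlach et al.\ (2000). Whiteley et al.\
(2010) compute them for backward sampling; we need them only in the analysis.

\begin{lemma}\label{lem:worst}
Assume (A1) and let $c_{0:T}$ satisfy Eq.~(\ref{eq:size}). For all paths and
all $1\le n<T$,
\[
\|\Sigma_n\|,\ \|\Xi_n\|\le\kappa,\qquad |m_n-c_n|,\ |s_n|\le\kappa M,
\]
where we may take $\kappa=T^L$ if $\rho\le1$, and $\kappa=L$ under (A2).
\end{lemma}

\noindent\textbf{Proof.} Write $A_j=A(x_j)$, and similarly for the other
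matrices. Within this proof $z_j$ denotes the centred state $Z_j-c_j$, and
$v_j,w_j$ denote noise values. The model and the data impose
\begin{equation}
z_0-\Sigma_0^{1/2}v_0=a_0,\qquad z_j-A_jz_{j-1}-B_jv_j=a_j,\qquad
C_jz_j+D_jw_j=b_j,\label{eq:system}
\end{equation}
where $a_0=m_0-c_0$, $a_j=A_jc_{j-1}-c_j+F_ju_j$ and $b_j=y_j-C_jc_j-G_ju_j$.
Each right-hand side has norm at most $LM$.

Suppose that $\rho\le1$. By Eq.~(\ref{eq:growth}), the prior means of the
centred states and of the stacked outputs $C_jz_j+D_jw_j$ have norm at most
$T^LM$. So does $y_{n+1:T}-o-Jc_n$, by the same bound for the system started
from $z_n=0$. The prior covariances and the matrix $J$ have norm at most
$T^L$. By (A1), the inverse covariance of the outputs has norm at most
$1/\lambda$. The Gaussian conditioning formulae and Eq.~(\ref{eq:backward})
now give the claim.

Suppose that (A2) holds. We treat Eq.~(\ref{eq:system}) on a time window of
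any length, relabelled to start at $0$, and allow $\Sigma_0$ to be replaced by
$0$. Write the system as $\mathcal{A}\zeta=r$, where $\zeta=(z,e)$, $e=(v,w)$
and $r=(a,b)$.

\emph{Step 1.} Every sequence $z$ satisfies
\begin{equation}
|z|^2\le L\Big\{|z_0|^2+\sum_j|z_j-A_jz_{j-1}|^2+\sum_j|C_jz_j|^2\Big\}.
\label{eq:detect}
\end{equation}
If $\rho<1$, products of the $A_j$ decay geometrically and this is Young's
convolution inequality. Otherwise, for $j\ge\ell$, the vector $z_j$ vanishes
whenever the last $\ell$ residuals $z_i-A_iz_{i-1}$ and outputs $C_iz_i$ do.
It is thus a linear function of them, with bounded coefficients because there
are finitely many words of length $\ell$. For $j<\ell$, use $z_0$ and the
residuals. Summing over $j$ proves Eq.~(\ref{eq:detect}). In particular
$|\zeta|\le L|e|$ on $\ker\mathcal{A}$.

\emph{Step 2.} The matrix $\mathcal{A}$ has a right inverse $\mathcal{R}$ of
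norm at most $L$. We first solve the state equations with $w=0$ and
$|z|+|v|\le L|a|$. If $\rho<1$, take $v=0$. Otherwise use controllability to
cancel each impulse $a_j$ during the next $\ell$ steps, leaving it alone if
fewer than $\ell$ steps remain, and add up these solutions. The outputs still
miss their targets by $b'=(b_j-C_jz_j)_j$. By (A1) there is a noise of norm at
most $|b'|/\sqrt\lambda$ which produces the output $b'$ from the zero initial
state. By Eq.~(\ref{eq:detect}) its state sequence has norm at most $L|b'|$.
Adding it completes the solution.

\emph{Step 3.} Let $\Pi$ be the projection $(z,e)\mapsto(0,e)$ and let
\[
\mathcal{K}=\begin{pmatrix}\Pi&\mathcal{A}^\top\\ \mathcal{A}&0\end{pmatrix}.
\]
If $\mathcal{K}(\zeta,\xi)=(h,r)$, then $\zeta'=\zeta-\mathcal{R}r$ lies in
$\ker\mathcal{A}$ and $\zeta'^\top\Pi\zeta'=\zeta'^\top(h-\Pi\mathcal{R}r)$.
Step 1 gives $|\zeta'|\le L(|h|+|r|)$, and $\xi=\mathcal{R}^\top(h-\Pi\zeta)$.
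Hence $\|\mathcal{K}\|,\|\mathcal{K}^{-1}\|\le L_1$ for a constant $L_1$. When
the variables are ordered by time, $\mathcal{K}$ has bounded bandwidth. As in
Demko et al.\ (1984), we expand the inverse in polynomials:
\[
\mathcal{K}^{-1}=L_1^{-2}\sum_{i\ge0}\mathcal{K}\,(I-L_1^{-2}\mathcal{K}^2)^i.
\]
The $i$th term has bandwidth $\OO(i+1)$ and norm at most $(1-L_1^{-4})^i$. So
every row of $\mathcal{K}^{-1}$ has absolute sum at most $L$.

\emph{Step 4.} Take the window $0,\dots,n$. Conditioning on $y_{1:n}$
restricts the standard normal vector $e$ to an affine subspace. The
conditional mean of $\zeta$ thus minimises $|e|^2$ subject to
$\mathcal{A}\zeta=r$, so it is the first block of $\mathcal{K}^{-1}(0,r)$.
Step 3 gives $|m_n-c_n|\le LM$. The deviation of $\zeta$ from this mean lies
in $\ker\mathcal{A}$, and the conditional covariance of $e$ is a projection.
Step 1 gives $\|\Sigma_n\|\le L$.

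Now take the window $n,\dots,T$, with $\Sigma_0$ replaced by $0$ and
$a_0=z-c_n$. Let $\mathcal{S}$ be the lower right block of $\mathcal{K}^{-1}$.
Up to an additive constant,
\[
\log\beta_n(z)=-\tfrac12\min\{|e|^2:\mathcal{A}\zeta=r\}=\tfrac12r^\top\mathcal{S}r.
\]
So $-\Xi_n$ is a block of $\mathcal{S}$, and $s_n$ is a block of
$\mathcal{S}r$ evaluated at $a_0=0$. Step 3 bounds both. $\blacksquare$

\begin{lemma}\label{lem:tails}
Let $\Lambda_n=\max\{|m_n-c_n|,\|\Sigma_n\|,|s_n|,\|\Xi_n\|\}$, a function of
the path and the record. Under (A1), (A3) and (A4) there are $L,\gamma'>0$,
independent of $n$ and $T$, such that $\PP(\Lambda_n>t)\le L\exp(-t^{\gamma'})$
for all $t>0$ when $(X_{1:T},Y_{1:T})$ is drawn from the model.
\end{lemma}

\noindent\textbf{Proof.} Call a family of random variables \emph{tame} if it
has a tail bound of this form. Sums and products of tame families are tame,
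and $|Z_n-c_n|$ is tame by (A4).

Given $(X_{1:n},Y_{1:n})$, the vector $Z_n-c_n$ has law $\N(m_n-c_n,\Sigma_n)$.
If $|m_n-c_n|>t$ or $\|\Sigma_n\|>t^2$, projection on a suitable direction
shows that $|Z_n-c_n|>t$ with conditional probability at least $1/4$. Hence
$|m_n-c_n|$ and $\|\Sigma_n\|$ are tame.

Let $n+\tau$ be the first time at which the controllable word is completed
within $X_{n+1:T}$, with $\tau=T-n$ if there is none. Since all transition
probabilities are positive, $\tau$ has a geometric tail. Start the system,
without inputs, from a unit vector $z$ at time $n$. Choose a noise $e$,
supported on this occurrence of the word, which brings the state to zero at
time $n+\tau$; take $e=0$ if there is no occurrence. By Eq.~(\ref{eq:growth})
we can have $|e|\le L\tau^{d-1}$. The output $Jz+He$ then vanishes after time
$n+\tau$ and has norm at most $L\tau^d$. As $\|\Gamma^{-1/2}H\|=1$,
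\[
(z^\top\Xi_nz)^{1/2}=|\Gamma^{-1/2}Jz|\le\lambda^{-1/2}|Jz+He|+|e|\le L\tau^d.
\]
So $\|\Xi_n\|$ is tame. Finally, Eq.~(\ref{eq:backward}) shows that
$s_n-\Xi_n(Z_n-c_n)$ has law $\N(0,\Xi_n)$ given the path. Hence $|s_n|$ is
tame. $\blacksquare$

\section{The resampling error}

\begin{lemma}\label{lem:poly}
There is a constant $L_d$, depending only on $d$, with the following property.
Let $\kappa,t\ge1$, $0<\delta\le1/2$ and
\begin{equation}
k\ge L_d\,\kappa^4\{t^2+\log(1/\delta)\}.\label{eq:degree}
\end{equation}
Let $\beta(z)=\exp\{s^\top(z-c)-\frac12(z-c)^\top\Xi(z-c)\}$ with $|s|\le t$
and $0\preceq\Xi\preceq\kappa I$. Then there is a real polynomial $Q$ of
degree at most $k$ such that
\[
\E|\beta(Z)-Q(Z)|\le\delta\,\E\beta(Z)
\]
for every $Z\sim\N(m,\Sigma)$ with $|m-c|\le t$ and $\|\Sigma\|\le\kappa$,
singular or not.
\end{lemma}

\noindent\textbf{Proof.} We may take $c=0$. Let $\xi\sim\N(0,I_d)$ and
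$\zeta=s+\mathrm{i}\,\Xi^{1/2}\xi$, so that $\beta(z)=\E e^{\zeta^\top z}$.
For $r>0$ define
\[
Q(z)=\E\Big[\mathbb{I}\{|\xi|\le r\}\sum_{j<k}\frac{(\zeta^\top z)^j}{j!}\Big],
\]
which is real because $\xi$ is symmetric. For complex $\omega$,
\[
\Big|e^\omega-\sum_{j<k}\frac{\omega^j}{j!}\Big|
\le\frac{|\omega|^k}{k!}e^{|\omega|}\le2^{-k}e^{3|\omega|}.
\]
For real vectors $v_1,v_2$ with $|v_1|+|v_2|\le v$, summing over the four
choices of signs gives
\[
\E\exp(|v_1^\top Z|+|v_2^\top Z|)\le4\exp(vt+\kappa v^2/2).
\]
We apply this on $\{|\xi|\le r\}$, with $v=3(t+r\sqrt\kappa)$. On
$\{|\xi|>r\}$, which has probability at most $2^{d/2}e^{-r^2/4}$, we use
$|e^{\zeta^\top z}|=e^{s^\top z}$. This yields
\begin{equation}
\E|\beta(Z)-Q(Z)|\le2^{d/2}\exp\Big(t^2+\frac{\kappa t^2}{2}-\frac{r^2}{4}\Big)
+2^{2-k}\exp\Big(vt+\frac{\kappa v^2}{2}\Big).\label{eq:twoterms}
\end{equation}
Put $b=\kappa^2\{t^2+\log(1/\delta)\}\ge1$. By Jensen's inequality,
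\[
\delta\,\E\beta(Z)\ge\delta\exp\{-t^2-\kappa(t^2+d\kappa)/2\}\ge e^{-(d+3)b}.
\]
Take $r^2$ to be a large multiple of $b$, depending only on $d$. The first
term of Eq.~(\ref{eq:twoterms}) is then at most $\frac12e^{-(d+3)b}$. For this
$r$, the quantity $vt+\kappa v^2/2$ is at most a multiple of $\kappa^2b$. So
the second term obeys the same bound once $k\ge L_d\kappa^2b$. $\blacksquare$

\begin{lemma}\label{lem:telescope}
Assume (A1), and fix a record, centres $c_n$ and $\delta\in(0,1/2]$.
\begin{enumerate}
\item Let $R=\infty$ and $\kappa,t\ge1$. Suppose that
$\|\Sigma_n\|,\|\Xi_n\|\le\kappa$ and $|m_n-c_n|,|s_n|\le t$ for all paths and
all $n<T$, and that Eq.~(\ref{eq:degree}) holds. Then
$|\log(\ph/p)|\le3T\delta$ on every run.
\item Let $R<\infty$ and let Eq.~(\ref{eq:degree}) hold with $\kappa=t=R$. Then
\[
\E|\ph/p-1|\le2T\delta+2\sum_{n<T}\PP(\Lambda_n>R\mid y_{1:T}).
\]
\end{enumerate}
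\end{lemma}

\noindent\textbf{Proof.} For $n<T$ put
\[
h_n(x_{1:T})=p(x_{n+1:T},y_{n+1:T}|x_{1:n},y_{1:n})
=p(x_{n+1:T}|x_n)\int\beta_n(z)\,\N(dz;m_n,\Sigma_n),
\]
and put $h_T=1$. Let $P_n=\sum_{x_{1:T}}w_n(x_{1:n})h_n(x_{1:T})$. Then
$P_1=p$ and $P_T=\ph$, and Eq.~(\ref{eq:update}) gives
\[
P_{n+1}=\sum_{x_{1:T}}w'_n(x_{1:n})h_n(x_{1:T}).
\]

Fix a future $x_{n+1:T}$ with $\|\Xi_n\|\le\kappa$ and $|s_n|\le t$. Fix a
regime $x$ and let $S$ be the set of near paths $x_{1:n}$ ending in $x$. The
function $\beta_n$ and the factor $p(x_{n+1:T}|x)$ are the same for all paths
in $S$. Apply Lemma~\ref{lem:poly} to Eq.~(\ref{eq:beta}). The integral of the
polynomial $Q$ is a fixed linear combination of the features, so its weighted
sum over $S$ is unchanged by recombination. Only the approximation error
remains, and
\begin{equation}
\Big|\sum_{x_{1:n}\in S}(w'_n-w_n)h_n\Big|\le\delta\sum_{x_{1:n}\in S}(w'_n+w_n)h_n.
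\label{eq:onestep}
\end{equation}

In part 1, summing Eq.~(\ref{eq:onestep}) over all regimes and futures gives
$|P_{n+1}-P_n|\le\delta(P_{n+1}+P_n)$. Hence
$|\log(P_{n+1}/P_n)|\le\log\frac{1+\delta}{1-\delta}\le3\delta$, and we sum
over $n$.

In part 2, Eq.~(\ref{eq:onestep}) accounts for exactly the full paths with
$\Lambda_n\le R$. For the others use $|w'_n-w_n|\le w'_n+w_n$. By
Proposition~\ref{prop:valid}(1), both $w_nh_n$ and $w'_nh_n$ have mean
$p(x_{1:T},y_{1:T})$. Therefore
\[
\E|P_{n+1}-P_n|\le2p\,\{\delta+\PP(\Lambda_n>R\mid y_{1:T})\},
\]
and we again sum over $n$. $\blacksquare$

\section{Proofs}\label{app:proofs}

\noindent\textbf{Proof of Proposition \ref{prop:dpf}.} In this proof $c$
denotes a positive absolute constant. The DPF preserves the total weight, so
we normalise it to one. After resampling, each of the $N$ survivors has weight
at least $\tau$, whence $\tau\le1/N$. Let $\Delta_n=\log(N\max w'_n)\ge0$,
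with $\Delta_0=\log N$. The likelihood ratio of the two regimes is
$e^{Y_n/5}$, so the normalised weight of an extension is at most
$\frac23e^{|Y_n|/5}$ times that of its parent. Thus
\begin{equation}
\Delta_n\le\max\{0,\ \Delta_{n-1}+|Y_n|/5-\log\tfrac32\}.\label{eq:drift}
\end{equation}
It follows that
$\Delta_n\le\Delta_{n-1}+|Y_n|/5-\mathbb{I}\{\Delta_n>0\}\log\frac32$. Since
$\frac1{10}+\E|W_1|<1$, we have $\sum_{n\le T}|Y_n|\le T$ with probability
tending to one. Summing over $n$ shows that $\Delta_n=0$ for at least $T/3$
indices $n<T$, with probability tending to one.

Let $\pi_n=\PP(X_n=1|Y_{1:n})$, and let $\widehat\pi_n$ be its estimate after
resampling. If $\Delta_{n-1}=0$ and $|Y_n|\le1$, then $\Delta_n=0$ by
Eq.~(\ref{eq:drift}). All weights then equal $1/N$, so
$N\widehat\pi_n$ is an integer. On the other hand, the log odds of $\pi_n$
equal $Y_n/5$ plus a term which is determined by the past and bounded by
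$\log2$. As $Y_n$ ranges over $[-1,1]$, $\pi_n$ therefore covers an interval
of length at least $c$, on which its conditional density is at least $c$. The
points of $[0,1]$ within $\delta/N$ of a multiple of $1/N$ have measure
$2\delta$. For a small absolute constant $\delta$ we conclude that, given a
past with $\Delta_{n-1}=0$, the event $|\widehat\pi_n-\pi_n|\ge\delta/N$ has
probability at least $c$. By Azuma's inequality it occurs for at least $cT$
indices $n<T$, with probability tending to one.

At each such index, the true and estimated predictive densities of $Y_{n+1}$
are at least $c/N$ apart in total variation. Their Hellinger affinity
$\alpha_n$ is then at most $1-c/N^2$, and $\alpha_n\le1$ always. The variable
$(\ph/p)^{1/2}/\prod_{n<T}\alpha_n$ is the terminal value of a positive
martingale of mean one, so it is bounded in probability. Since
$\prod_{n<T}\alpha_n\le\exp(-cT/N^2)$ with probability tending to one, the
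result follows. $\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:valid}.} The formula for
$\E w_n$ follows from Eq.~(\ref{eq:update}) by induction. Let $\omega$ be the
random seed of a run, with law $\psi$. As in Andrieu and Roberts (2009) and
Whiteley et al.\ (2010), PMMH is the Metropolis--Hastings sampler with target
proportional to $p(\theta)\psi(d\omega)w_T(x_{1:T})$ which proposes $\theta^*$
from $q$, a fresh seed, and the output path. Integrating out $\omega$ proves
part 1.

The output path has law $\E[w_T/\ph]$ and the posterior is $\E[w_T/p]$. Their
$\ell^1$ distance is at most $\E[\ph\,|1/\ph-1/p|]=\E|\ph/p-1|$, which is
part 2.

For part 3, regard both samplers as chains on $(\theta,\omega)$ with proposal
$q\otimes\psi$. With respect to $d\theta\,\psi(d\omega)$ their targets have
densities $\pi=p(\theta|y_{1:T})$ and $\widehat\pi=\pi\,\ph_\theta/p_\theta$,
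and $\|\pi-\widehat\pi\|_1=\eta$. Let $\alpha$ and $\widehat\alpha$ be the
acceptance probabilities. The product $\pi q\alpha$ is the minimum of $\pi q$
and its reversal, and likewise for $\widehat\pi q\widehat\alpha$. Hence
$\int|\pi q\alpha-\widehat\pi q\widehat\alpha|\le2\eta$, and so
$\int\pi q|\alpha-\widehat\alpha|\le3\eta$. Couple the initial states
maximally, and use common proposals and uniforms while the chains agree. The
ideal chain is stationary, so the probability of a first disagreement at any
given iteration is at most $3\eta$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:sure}.} Combine
Lemma~\ref{lem:worst} with Lemma~\ref{lem:telescope}(1), taking $t=\kappa M$
and $\delta=\varepsilon/(3T)$. Since $R=\infty$, the algorithm does not need
to know the centres. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:exact}.} For part 1,
Eq.~(\ref{eq:sure}) puts the acceptance probability in $[e^{-1},1]$, so the
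expected number of runs is at most $1+e$. Given $\ph_0$, a run outputs
$x_{1:T}$ and is accepted with probability
\[
\E\Big[\frac{w_T(x_{1:T})}{\ph}\cdot\frac{\ph}{e^{1/2}\ph_0}\ \Big|\ \ph_0\Big]
=\frac{p(x_{1:T},y_{1:T})}{e^{1/2}\ph_0}.
\]
This is proportional to the posterior. Each run costs $\OO(Tk^{3d})$.

For part 2, let $r$ be the exact ratio; the case $r=0$ is immediate. At stage
$j$ we have $|\log(\widehat r/r)|\le2^{1-j}$, so any decision taken is correct.
Continuing beyond stage $j$ requires $|\log(U/r)|\le2^{2-j}$. This has
probability at most $2^{3-j}$, because $\log U$ has density at most one. The
degree at stage $j$ is $\OO(j)$ times that at stage $1$, and
$\sum_j2^{-j}j^{3d}<\infty$.

For part 3, note that the proof of Lemma~\ref{lem:telescope}(1) uses only the
non-negativity of the weights and the preservation of the features. Let $\Phi$
be the feature matrix of a class. We may replace recombination by the choice
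of any vertex of the polytope $\{w'\ge0:\Phi w'=\Phi w\}$, which linear
programming finds in polynomial time.

It remains to bound bit lengths. The Kalman statistics of one path result from
conditioning a Gaussian vector of dimension $\OO(T)$ with rational mean and
covariance. They and the features are thus rationals computable in polynomial
time. By (A1) and Lemma~\ref{lem:worst}, the logarithm of each non-zero factor
$fg$ or $\nu g$ in Eq.~(\ref{eq:update}) is polynomially bounded. We replace
the factor by a rational of polynomial length, correct to within
$e^{\pm\varepsilon/T}$. All terms being positive, this adds at most
$\varepsilon$ to the bound on $|\log(\ph/p)|$. At a vertex, the columns
$\Phi'$ of $\Phi$ carrying positive weight are independent, so those weights
equal $(\Phi'^\top\Phi')^{-1}\Phi'^\top\Phi w$. The bit length of this matrix
is polynomially bounded, whatever $w$ is. Every weight vector is therefore a
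product of at most $2T$ rational matrices of polynomial size, and has
polynomial size itself. Rescaling $\varepsilon$ completes the proof.
$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:typical}.} Put
$\delta=\varepsilon/(4T)$, and note that $\log(T/\varepsilon)>\log4>1$. For
large $L$, Lemma~\ref{lem:tails} gives $\PP(\Lambda_n>R)\le\delta$ for all
$n$, and $R^7\ge L_dR^4\{R^2+\log(1/\delta)\}$. Averaging
Lemma~\ref{lem:telescope}(2) over the data gives
$\E|\ph/p-1|\le4T\delta=\varepsilon$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:limits}.} \emph{Part 1.} We use a
rank argument for trigonometric moments, of the kind applied to static
Gaussian mixtures by Ma et al.\ (2024). Let the $X_n$ be independent and
uniform on $\{0,1\}^d$, and let $Z_0=0$, $Z_n=(Z_{n-1}+X_n)/2$ and
$Y_n=Z_n+W_n$. Let $K=2^j$ be the least power of two with $K^d>2^dN$, so that
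$K\le4N^{1/d}$. We may assume $j\le T$, since otherwise $N$ is exponentially
large.

Fix $y_{1:T-1}$ and the seed. As a function of $y_T$, the estimate $\ph$ is a
combination of at most $2^dN$ normal densities with identity covariance. By
counting dimensions, there is a function
\[
Q(z)=\sum_{\alpha\in\{0,\dots,K-1\}^d}a_\alpha e^{\mathrm{i}\alpha^\top z/K},
\qquad\sum_\alpha|a_\alpha|=1,
\]
which vanishes at all their means. The frequencies $\omega$ of $|Q|^2$ lie in
$[-1,1]^d$. Multiplying each coefficient of $|Q|^2$ by $e^{|\omega|^2/2}$
gives a function $\chi$ with $|\chi|\le e^{d/2}$ and
$\E\chi(z+W_T)=|Q(z)|^2$. Testing against $\chi$, we find
\begin{equation}
\int|\ph-p|\,dy_T\ge e^{-d/2}\,p(y_{1:T-1})\,\E\big[|Q(Z_T)|^2\,\big|\,y_{1:T-1}\big].
\label{eq:test}
\end{equation}

Given $X_{1:T-j}$, the state $Z_T$ ranges over a translate of
$K^{-1}\{0,\dots,K-1\}^d$. In each coordinate, the corresponding $K$ points
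$e^{\mathrm{i}z/K}$ are at least $1/(2K^2)$ apart. The coefficients of each of
their Lagrange polynomials thus have absolute sum at most $(4K^2)^{K-1}$.
Interpolating $Q$ shows that $|Q|\ge(4K^2)^{-dK}$ at some point of the grid.

The observations $Y_{T-j+1},\dots,Y_{T-1}$ all lie in $[0,1]^d$ with
probability at least $3^{-dj}$. When they do, every grid point has probability
at least $K^{-d}e^{-dj/2}$ given $(X_{1:T-j},y_{1:T-1})$. Integrating
Eq.~(\ref{eq:test}) gives $\E|\ph/p-1|\ge\exp(-LK\log K)$. An error of at most
$1/T$ therefore requires $K\ge L^{-1}\log T/\log\log T$.

\emph{Part 2.} Choose $b\in(a,1/2)$ and put $j=\lfloor b\log_2T\rfloor$. Take
$u_n=2^{-n}$ for $n\le j$ and $u_n=0$ afterwards. The possible values of $Z_j$
are at least $T^{-b}$ apart and determine $X_{1:j}$. Rounding the average of
$Y_{j+1:T}$ thus gives an estimator $\widehat x$ with
$\PP(\widehat x=X_{1:j})\to1$. In particular, the posterior probability of the
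prefix $\widehat x$ tends to one in mean.

Let $i=\lceil\log_2j\rceil$. The regimes $X_{i+1:j}$ shift the mean of
$Y_{1:j}$ by a vector of norm at most $2^{-i}\sqrt j\le j^{-1/2}$. The joint
law of $(X_{1:j},Y_{1:j})$ is therefore within $j^{-1/2}$, in total variation,
of one under which $X_{i+1:j}$ is uniform and independent of $Y_{1:j}$. So
$X_{1:j}$ is among the $N$ survivors at time $j$ with probability at most
$j^{-1/2}+N2^{i-j}$, which tends to zero. The output path begins with one of
these survivors, so it begins with $\widehat x$ with probability tending to
zero. Its mean total variation distance from the posterior thus tends to one.
Now apply Proposition~\ref{prop:valid}(2) and the bound $\E|\ph/p-1|\le2$.

\emph{Part 3.} We reduce from the NP-complete problem \textsc{Partition}:
given positive integers $a_1,\dots,a_r$ with sum $S$, decide whether
$\sum_nx_na_n=0$ for some signs $x_n$. Take $u_n=\rho^{n-r}a_n/S$ for $n\le r$
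and $u_n=0$ afterwards, and take $y_n=0$ for all $n$. Let $T$ be the least
integer with $\rho^{T-r}\ge3S\sqrt r$. The record has polynomial bit length
and size at most $1$. Moreover
\[
Z_n=\frac{\rho^{n-r}}{S}\sum_{i\le\min(n,r)}X_ia_i,\qquad
(2\pi)^{T/2}p=\E\exp\Big(-\frac12\sum_{n\le T}Z_n^2\Big).
\]
A solution has $|Z_n|\le1$ for $n<r$ and $Z_n=0$ for $n\ge r$, so it
contributes at least $2^{-r}e^{-r/2}$ to the expectation. Any other choice of
signs has $|Z_T|\ge3\sqrt r$, and these choices together contribute at most
$e^{-9r/2}$. The ratio of the two bounds is $(e^4/2)^r>27$. An approximation
of $p$ within a factor $2$ therefore decides the instance. If a solution
exists, the solutions have posterior probability at least $27/28$. A sampler
within total variation $1/2$ then finds one with probability greater than
$0.4$, and the answer can be checked. $\blacksquare$

\section*{References}
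\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain
Monte Carlo methods. \emph{J. R. Stat. Soc. B} 72, 269--342.
\item Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for
efficient Monte Carlo computations. \emph{Ann. Statist.} 37, 697--725.
\item Bell, J. P. (2005). A gap result for the norms of semigroups of
matrices. \emph{Linear Algebra Appl.} 402, 101--110.
\item B\'erard, J., Del Moral, P. and Doucet, A. (2014). A lognormal central
limit theorem for particle approximations of normalizing constants.
\emph{Electron. J. Probab.} 19.
\item Blom, H. A. P. and Bar-Shalom, Y. (1988). The interacting multiple model
algorithm for systems with Markovian switching coefficients. \emph{IEEE Trans.
Automat. Control} 33, 780--783.
\item Carter, C. K. and Kohn, R. (1996). Markov chain Monte Carlo in
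conditionally Gaussian state space models. \emph{Biometrika} 83, 589--601.
\item Deligiannidis, G., Doucet, A. and Pitt, M. K. (2018). The correlated
pseudomarginal method. \emph{J. R. Stat. Soc. B} 80, 839--870.
\item Deligiannidis, G., Doucet, A. and Rubenthaler, S. (2020). Ensemble
rejection sampling. Preprint.
\item Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses
of band matrices. \emph{Math. Comp.} 43, 491--499.
\item Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the
cube method. \emph{Biometrika} 91, 893--912.
\item Devroye, L. (1986). \emph{Non-Uniform Random Variate Generation}. Springer.
\item Fearnhead, P. and Clifford, P. (2003). On-line inference for hidden
Markov models via particle filters. \emph{J. R. Stat. Soc. B} 65, 887--899.
\item Gerber, M. and Chopin, N. (2015). Sequential quasi Monte Carlo.
\emph{J. R. Stat. Soc. B} 77, 509--579.
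\item Gerlach, R., Carter, C. and Kohn, R. (2000). Efficient Bayesian
inference for dynamic mixture models. \emph{J. Amer. Statist. Assoc.} 95,
819--828.
\item Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of
convergence for maximum likelihood and Bayes estimation for mixtures of normal
densities. \emph{Ann. Statist.} 29, 1233--1263.
\item Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C.,
Foster, D. J. and Krishnamurthy, A. (2026). Reject, resample, repeat:
understanding parallel reasoning in language model inference. arXiv:2603.07887.
\item Karjalainen, J., Lee, A., Singh, S. S. and Vihola, M. (2023). Mixing
time of the conditional backward sampling particle filter. arXiv:2312.17572.
\item Kim, C.-J. (1994). Dynamic linear models with Markov-switching.
\emph{J. Econometrics} 60, 1--22.
\item Lee, W. and Lyons, T. (2013). The adaptive patched particle filter and
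its implementation. arXiv:1311.6755.
\item Lerner, U. and Parr, R. (2001). Inference in hybrid networks:
theoretical limits and practical algorithms. \emph{Proc. UAI 2001}.
arXiv:1301.2288.
\item Litterer, C. and Lyons, T. (2012). High order recombination and an
application to cubature on Wiener space. \emph{Ann. Appl. Probab.} 22,
1301--1327.
\item Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite
Gaussian mixtures. Preprint.
\item Whiteley, N., Andrieu, C. and Doucet, A. (2010). Efficient Bayesian
inference for switching state-space models using discrete particle Markov
chain Monte Carlo methods. arXiv:1011.2437.
\end{list}

\end{document}
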